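\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Stable}{\mathcal S}
\newcommand{\Reach}{\mathcal R}

\title{One Temporary Agent Suffices:\\
A Short Proof of Historical Completeness\\
for Marriage and Responsive Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{Yang2026} proves that every stable matching of a marriage market, or
of a many-to-one market with responsive preferences, can be reached from the
empty market by entries, exits, and proposal chains, provided that temporary
agents tailored to the target may take part. His construction uses one
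temporary agent for each doctor and one for each hospital seat.

We give a short proof that uses a single temporary doctor, also tailored to
the target. The hospitals enter, the doctors enter in any order, and the
temporary doctor leaves. The entries carry out deferred acceptance, and a
count of seats shows that the outcome is the target.

The number one is best possible, since some stable matchings cannot be
reached without a temporary agent.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A market that is observed today has been assembled by arrivals and
departures, each followed by some rematching. The agents who left may have
affected which stable matching prevails among those who stayed. Can every
stable matching be explained in this way, and how many departed agents does
an explanation need?

Two lines of work lie behind the question. In the first, agents arrive one at
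a time. If one side is present from the start, the arrivals of the other side
carry out the deferred acceptance algorithm of \citet{GaleShapley1962}, in
the sequential form of \citet{McVitieWilson1971}. If both sides arrive in an
arbitrary order, one obtains the random order mechanism, which grew out of
\citet{RothVandeVate1990}. That mechanism can miss stable matchings
\citep{Ma1996,KlausKlijn2007,Cheng2016}. The second line follows the chains of
offers by which a market recovers from a retirement or a new position
\citep{BlumRothRothblum1997,BlumRothblum2002}.

\citet{Yang2026} joins these lines and compares two kinds of history. A
\emph{terminal-agent history} involves only the agents of the final market,
and he shows that such histories can miss a stable matching. An
\emph{augmented history} may also involve temporary agents, who are gone by
the end and whose preferences and positions in the rankings may depend on the
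target. His main theorem is that augmented histories reach every stable
matching of a marriage market and, more generally, of a many-to-one market
with responsive preferences. The proof parks each doctor at a temporary
hospital and fills each seat with a temporary doctor. It then releases the
doctors by an induction that identifies each intermediate matching, traces
the chain leading to it, and checks its stability. Finally it clears the
seats that temporary doctors still hold.

We prove the same theorem with one temporary doctor $z$ and without
identifying any intermediate matching. Each hospital that is full at the
target ranks $z$ just below its worst target doctor. After the hospitals and
then the doctors have entered, no doctor is worse off than at the target. It
follows by counting that no seat is left for $z$. But a doctor who is
strictly better off would hold a seat that $z$ could claim. The outcome is
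therefore the target, and the departure of $z$ changes nothing.

In symbols, let $\Reach_k(M)$ be the set of stable matchings of $M$ that can
be reached with at most $k$ temporary agents. For every marriage market and
every responsive many-to-one market,
\[
  \Reach_1(M)=\Stable(M),
\]
while $\Reach_0(M)\subsetneq\Stable(M)$ for some marriage market. This
determines the worst-case number of temporary agents, for which
\citet{Yang2026} gives an upper bound linear in the number of doctors and
seats and asks for a sharper one.

The ingredients have precedents. The position of $z$, between a hospital's
target doctors and the doctors who would like to join it, is where Yang puts
his seat holders. The effect of $z$ is that of the list truncations by which
the receiving side steers deferred acceptance in \citet{GaleSotomayor1985}.
Closest in spirit is \citet{Gonczarowski2014}, who shows that men who end up
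unmatched can enable the women to force a matching without declaring anyone
unacceptable. There the women rewrite their lists, whereas here all rankings
among original agents must be kept. Our count of seats is of the kind used
for the rural hospitals theorem \citep{Roth1986}. The contribution is to
combine these ideas so that the whole history is one run of deferred
acceptance followed by one exit. The proofs below use no outside result.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:negative} gives
a short argument that a temporary agent may be needed.
Section~\ref{sec:positive} contains the entire proof of the main theorem, and
Section~\ref{sec:discussion} considers its scope.

\section{Markets and Their Histories}
\label{sec:model}

The model is that of \citet{Yang2026}.

\subsection{Marriage and responsive markets}

A market $M=(D,H,q,\succ)$ has finite disjoint sets $D$ of doctors and $H$ of
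hospitals, with capacities $q_h\geq1$. Each agent strictly ranks the agents
on the other side together with the outside option $\emptyset$, and those
ranked above $\emptyset$ are \emph{acceptable}. Hospitals are
\emph{responsive}: from any set of doctors, $h$ keeps the $q_h$ best
acceptable ones, or all the acceptable ones if there are fewer. A
\emph{marriage market} is the case in which every capacity is one. We then
call the doctors men and the hospitals women.

A matching $\mu$ gives each doctor $d$ a position
$\mu(d)\in H\cup\{\emptyset\}$, so that matched pairs are mutually acceptable
and the set $\mu(h)$ of doctors at $h$ has at most $q_h$ members. Hospital
$h$ is \emph{full} if $|\mu(h)|=q_h$. A pair $(d,h)$ \emph{blocks} $\mu$ if
$h\succ_d\mu(d)$, $d$ is acceptable to $h$, and $h$ either is not full or
prefers $d$ to a member of $\mu(h)$. A matching with no blocking pair is
\emph{stable}, and $\Stable(M)$ is the set of these matchings.

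\subsection{Population events and proposal chains}

An entering doctor starts a \emph{proposal chain}. The doctor whose turn it
is proposes to her best acceptable hospital among those that have not
rejected her in this chain. The hospital chooses from the doctors it holds
and the proposer. If it rejects one of them, whether proposer or incumbent,
the turn goes to that doctor. The chain ends when a proposal causes no
rejection or when the doctor whose turn it is has no hospital left to try.

In a marriage market an entering woman starts the mirror image of this chain,
and an agent whose partner exits also starts a chain. In any market, an event
after which the inherited matching is still stable may be followed by a chain
of length zero. The main theorem uses only doctors' entries and events of
this last kind, so it does not depend on how other events are handled.

\begin{definition}[History]
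A history is a finite sequence of markets with stable matchings, beginning
with the empty market. Each market arises from the one before by a single
entry or exit, and its matching is the result of the ensuing proposal chain.
\end{definition}

\begin{definition}[Augmentation and reachability]
A preference-preserving augmentation $\widetilde M$ of $M$ adds finitely many
temporary agents. It keeps the original capacities and each original agent's
ranking of the original agents and $\emptyset$. An augmented history of $M$
is a history that ends at $M$ and whose markets are induced submarkets of one
such $\widetilde M$. It is a terminal-agent history if $\widetilde M=M$.
\end{definition}

We write $\Reach_k(M)$ for the set of final matchings of augmented histories
of $M$ with at most $k$ temporary agents. \emph{Historical completeness}
under augmented histories is the assertion that every stable matching belongs
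to $\Reach_k(M)$ for some $k$.

\section{A Temporary Agent May Be Needed}
\label{sec:negative}

The result of this section is Theorem~1 of \citet{Yang2026}. We use his
market, which goes back to \citet{GaleShapley1962}, but avoid listing the
stable matchings of its submarkets. The section serves only to show that the
main theorem is sharp.

\begin{example}[The cyclic market]
\label{ex:cycle}
There are three men and three women, all mutually acceptable. With indices
modulo $3$, their rankings are
\[
  m_i:\ w_i\succ w_{i+1}\succ w_{i+2},
  \qquad
  w_i:\ m_{i+1}\succ m_{i+2}\succ m_i.
\]
The matching $\mu^0$ that pairs $m_i$ with $w_{i+1}$ gives everyone a second
choice. It is stable because no two agents rank each other first.
\end{example}

\begin{theorem}[Incompleteness without temporary agents]
\label{thm:negative}
In the market $M$ of Example~\ref{ex:cycle},
$\mu^0\in\Stable(M)\setminus\Reach_0(M)$.
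\end{theorem}

\begin{proof}
The last event of a terminal-agent history is an entry. Suppose the entrant
is a man; the other case is symmetric. Just before he enters, there are two
men and three women, so some woman $w$ is single. The man who ranks $w$ first
is absent, since otherwise he would block with her. He is therefore the
entrant. He proposes to $w$, she accepts, and the chain ends. He has his
first choice, so the final matching is not $\mu^0$.
\end{proof}

\section{Historical Completeness with One Temporary Agent}
\label{sec:positive}

We first recall the basic property of deferred acceptance
\citep{GaleShapley1962,McVitieWilson1971}. We include the classical proof,
since a history requires stability after every entry.

\begin{lemma}[Deferred acceptance as a history]
\label{lem:da}
In any responsive market $N$, let the hospitals enter first and then the
doctors, in any order. This gives a history, and its final matching $\nu$
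satisfies $\nu(d)\succeq_d\mu(d)$ for every doctor $d$ and every
$\mu\in\Stable(N)$.
\end{lemma}

\begin{proof}
The empty matching is stable until the first doctor arrives. Each chain is
finite because no proposal is repeated within it. When a chain ends, each
doctor present has been rejected by all hospitals she prefers to her
position. A hospital that rejects an acceptable doctor is from then on full
of doctors it prefers to her. Hence no pair blocks.

Suppose some doctor $d$ is rejected by $h=\mu(d)$, and take the first such
rejection. Then $h$ holds $q_h$ doctors it prefers to $d$, and one of them,
$e$, is not in $\mu(h)$. She proposed to $h$ without having been rejected by
$\mu(e)$, so $h\succ_e\mu(e)$. Thus $(e,h)$ blocks $\mu$, a contradiction. No
doctor, therefore, moves below her position at $\mu$.
\end{proof}

\begin{theorem}[Historical completeness with one temporary doctor]
\label{thm:main}
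Let $M=(D,H,q,\succ)$ be a many-to-one market with responsive preferences,
and let $\mu\in\Stable(M)$. There is a preference-preserving augmentation of
$M$ by one temporary doctor, depending on $\mu$, and an augmented history
that leads from the empty market to $(M,\mu)$.
\end{theorem}

\begin{proof}
\textit{Step 1: Add one doctor.}
Let $F$ be the set of hospitals that are full at $\mu$. Add a doctor $z$ who
finds exactly the hospitals in $F$ acceptable, in any order. Each $h\in F$
ranks $z$ immediately below the worst member of $\mu(h)$, and hence above
$\emptyset$. The other hospitals find $z$ unacceptable. With $z$ unmatched,
$\mu$ is stable in this augmentation $\widetilde M$.

\textit{Step 2: Let everyone enter.}
Apply Lemma~\ref{lem:da} to $\widetilde M$. It gives a history ending at a
stable matching $\nu$ in which no doctor is worse off than at $\mu$. If
$d\in D$ and $\nu(d)\neq\mu(d)$, then $\nu(d)$ is a hospital that $d$ prefers
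to $\mu(d)$ and that finds her acceptable. As this pair does not block $\mu$,
the hospital is full at $\mu$ and ranks $d$ below all its doctors at $\mu$.
By the placement of $z$,
\begin{equation}
\label{eq:key}
  d\in D,\ \ \nu(d)\neq\mu(d)
  \quad\Longrightarrow\quad
  \nu(d)\in F\ \text{ and }\ z\succ_{\nu(d)}d.
\end{equation}

\textit{Step 3: Count the seats.}
By \eqref{eq:key}, every doctor whom $\mu$ places in $F$ is also placed in
$F$ by $\nu$. These doctors take all $\sum_{h\in F}q_h$ seats of $F$, so $z$
is unmatched at $\nu$. If some $d\in D$ had $\nu(d)\neq\mu(d)$, then by
\eqref{eq:key} the pair $(z,\nu(d))$ would block $\nu$. Hence $\nu=\mu$.

Now let $z$ exit. The remaining market is $M$, and the inherited matching is
$\mu$, which is stable in it.
\end{proof}

Taking all capacities equal to one gives the marriage case.

\begin{corollary}[Marriage markets]
\label{cor:marriage}
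Every stable matching of a marriage market is the final matching of an
augmented history with one temporary man, whose ranking by the women and
whose own preferences depend on that matching.
\end{corollary}

\begin{remark}[Relation to the original statements]
Corollary~\ref{cor:marriage} and Theorem~\ref{thm:main} imply Theorems~2
and~3 of \citet{Yang2026}, respectively. The latter allows $|D|$ temporary
capacity-one hospitals and $\sum_h q_h$ temporary doctors. We use no
temporary hospital and one temporary doctor, who can be omitted if
$H=\emptyset$. His exact numbers can be met by letting additional agents
enter and leave an otherwise empty market at the start.
\end{remark}

\begin{example}[The cyclic market again]
To reach $\mu^0$, each woman ranks $z$ between her second and third choices.
Let $z$ rank $w_1\succ w_2\succ w_3$ and enter last, when each $m_i$ is with
$w_i$. Then $z$ displaces $m_1$, who displaces $m_2$ at $w_2$, who displaces
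$m_3$ at $w_3$, who displaces $z$ at $w_1$. Both remaining women reject $z$,
and he leaves the market at $\mu^0$.
\end{example}

\section{Interpretation and Remaining Questions}
\label{sec:discussion}

\subsection{The number of temporary agents}

\citet{Yang2026} defines $\kappa_M(\mu)$ as the least number of temporary
agents in a history that reaches $\mu$, and proves
$\kappa_M(\mu)\leq|D|+\sum_h q_h$ for responsive markets. For the same
markets, Theorem~\ref{thm:main} gives
\[
  \kappa_M(\mu)\leq1,
\]
and Theorem~\ref{thm:negative} shows that equality occurs. An observer who
wishes to rule out a stable matching on historical grounds must therefore
know a good deal about the past. A single unrecorded applicant with suitable
preferences and rankings, who held no position when she left, can account for
any stable matching.

\subsection{Limits of the argument}

As in Yang's theorem, the augmentation is chosen after the target. Once it is
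chosen, neither the order in which the doctors enter nor the order of $z$'s
acceptable hospitals matters. We do not characterize the matchings with
$\kappa_M(\mu)=0$.

The proof uses responsiveness to place $z$ at a single cutoff in each ranking
and to count seats against fixed capacities. We make no claim about general
substitutable choice functions, or about models that restrict how temporary
agents may be ranked.

\section{Conclusion}

For marriage markets and responsive many-to-one markets, historical
completeness follows from deferred acceptance and a count of seats. One
temporary doctor, ranked just below the target doctors of each full hospital,
makes the target the outcome of sequential entry and then leaves unmatched.
The cyclic market shows that this one agent cannot always be spared.

\begin{thebibliography}{99}
\bibitem[Cheng(2016)]{Cheng2016}
Cheng, C.~T. (2016).
On the stable matchings that can be reached when the agents go marching in
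one by one.
\emph{SIAM Journal on Discrete Mathematics} 30, 2047--2063.
\end{thebibliography}

\end{document}
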